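# When Does the Last Iterate of Adam Converge? A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shen, Zou and Liu gave a sufficient condition under which a randomly selected iterate of Generic Adam approaches stationarity on smooth non-convex stochastic problems. We strengthen their theorem in two ways. First, under the same hypotheses, we multiply its error terms by a weight that decays logarithmically. Second, for all schedules satisfying one further regularity restriction, we give a necessary and sufficient condition for the gradient at the *last* iterate to vanish almost surely on every problem in dimension at least two. The condition involves only the base learning rate and the second-moment parameter. Its sufficiency requires neither bounded gradients nor a positive constant in the denominator. Its necessity follows from explicit counterexamples, one of which is noise-free. The logarithmic weight is exactly what separates convergent schedules from divergent ones.

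## 1. Introduction

We study the non-convex stochastic problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is accessed through unbiased stochastic gradients. For stochastic gradient descent with learning rates $\alpha_t$, the conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ give $\nabla f(x_t)\to0$ almost surely (Bertsekas and Tsitsiklis, 2000).

Adam (Kingma and Ba, 2015) also has a second-moment parameter $\theta_t$, and it can diverge when this parameter is constant (Reddi et al., 2018). Extending Zou et al. (2019), Chen et al. (2022) proved for general schedules that
$$\mathbb E\|\nabla f(x_\tau)\|\le\sqrt{\frac{C+C'\sum_{t=1}^T\alpha_t\sqrt{1-\theta_t}}{T\alpha_T}},\tag{1}$$
where $\tau$ is uniform on $\{1,\dots,T\}$. This bound does not control the last iterate, which is the one normally returned, and it yields only a sufficient condition.

Our contributions are three-fold:

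1. We sharpen (1) under its original hypotheses (Theorem 1).
2. We deduce almost sure last-iterate convergence under a weaker noise assumption. The result includes schedules with $\sum(1-\theta_t)=\infty$, for which the denominator has no positive lower bound.
3. We prove that the resulting condition is necessary (Theorem 2). In particular, it fails for AdaGrad with momentum, AdamNC and RMSProp with $\theta_t=1-a/t$, although the bound (1) tends to zero for these methods.

Section 2 reviews the algorithm and earlier work. Section 3 states and discusses the results. All proofs are in the appendices.

## 2. Related Work

### 2.1 Generic Adam

Given $x_1$, $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$ with $\epsilon>0$, Generic Adam performs the coordinate-wise updates
$$v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}}.$$
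This is the algorithm of Chen et al. (2022). The constant $\epsilon$ enters only through $v_0$.

### 2.2 Convergence Conditions for Adam

The closest results fall into three groups.

**(C1) Averaged guarantees.** Défossez et al. (2022) improved the dependence on momentum. Wang et al. (2023) attained the rate $T^{-1/4}$ under bounded variance with horizon-dependent parameters, and this rate is optimal (Arjevani et al., 2023). Jin et al. (2026) found sharp heavy-tailed rates for $\theta_t=1-1/T$. These guarantees concern averages over the run.

**(C2) Last-iterate guarantees.** He et al. (2023) use the denominator $\sqrt{v_t+\epsilon}$ and bounded stochastic gradients. They prove convergence when $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\sum\alpha_t(1-\theta_t)<\infty$. Jin et al. (2024) use the denominator $\sqrt{v_t}+\mu$ and the ABC inequality of Khaled and Richtárik (2023). They prove almost sure and mean convergence for $\alpha_t=t^{-s}$ and $\theta_t=1-t^{-r}$ with $1<r\le2s\le2$. Both conditions are sufficient ones.

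**(C3) Counterexamples.** Reddi et al. (2018) showed that rare large gradients can reverse the drift of Adam. Jin et al. (2026) use the same mechanism to drive the iterate uphill. One of our counterexamples adapts it to general schedules.

To our knowledge, no necessary and sufficient last-iterate condition has been published for the smooth non-convex setting of Chen et al. (2022).

## 3. A Necessary and Sufficient Condition for Convergence of Adam

Let $\mathbb E_t$ denote expectation given the history before iteration $t$. We assume:

- **(A1)** $f^*=\inf f>-\infty$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** $\mathbb E_tg_t=\nabla f(x_t)$.
- **(A4)** $\mathbb E_t\|g_t\|^2\le G^2$, where $G\ge1$.

These are the assumptions of Chen et al. (2022), in the conditional form that their proofs use. The law of the noise may depend on time and on the past. We also consider a weaker version of (A4), equivalent to the ABC inequality:

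- **(A4′)** $\mathbb E_t\|g_t\|^2\le G^2(1+f(x_t)-f^*)$.

Write
$$\delta_t=1-\theta_t,\qquad \Lambda_t=\sum_{i\le t}\delta_i,\qquad \chi_t=\frac{\alpha_t}{\sqrt{\delta_t}},\qquad h_t=\frac{\alpha_t}{\delta_t}.$$
A positive sequence $c_t$ is *almost non-increasing* if there is $C_0$ with $c_t\le C_0c_i$ for all $i\le t$. We keep their restrictions on the parameters:

- **(R1)** $0\le\beta_t\le\beta<1$.
- **(R2)** $\theta_t\in(0,1)$ is non-decreasing, with limit greater than $\beta^2$.
- **(R3)** $\chi_t$ is almost non-increasing.

**Theorem 1.** *Assume (A1)–(A4) and (R1)–(R3), and put*
$$\kappa_t=\Big[\log\Big(e+\frac1{\max\{\delta_t,\chi_t\}}\Big)\Big]^{-1/2}<1 .$$
*There are constants $C,C'$, independent of $T$, such that for $\tau$ uniform on $\{1,\dots,T\}$,*
$$\mathbb E\|\nabla f(x_\tau)\|\le\sqrt{\frac{C+C'\sum_{t=1}^T\kappa_t\,\alpha_t\sqrt{1-\theta_t}}{T\alpha_T}} .$$

For the last iterate we add one restriction of the same kind as (R3):

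- **(R4)** If $\sum\delta_t=\infty$, then $h_t$ is almost non-increasing or tends to infinity.

It holds whenever $h_t$ is eventually monotone. In particular, it holds when $\alpha_t$ and $\delta_t$ are products of powers of $t$ and of iterated logarithms.

**Theorem 2.** *Assume (R1)–(R4) and $d\ge2$. The following are equivalent.*

*(a) $\nabla f(x_t)\to0$ almost surely for every initial point and every problem satisfying (A1)–(A3) and (A4′).*

*(b) The same holds for every problem satisfying (A1)–(A4).*

*(c) The schedule satisfies the following three conditions, which we call* **(NSC)**:

1. $\sum_t\alpha_t=\infty$;
2. $\displaystyle\sum_t\alpha_t\sqrt{\frac{1-\theta_t}{\log(e/(1-\theta_t))}}<\infty$;
3. $\displaystyle\sum_t(1-\theta_t)<\infty\quad$ *or* $\quad\displaystyle\alpha_t=O\Big(\frac{1-\theta_t}{\sum_{i\le t}(1-\theta_i)}\Big)$.

**Remark 3.** (i) The implication (c)⇒(a) also holds for $d=1$. Its proof gives $\min_{t\le T}\|\nabla f(x_t)\|^2=o(1/\sum_{t\le T}\alpha_t)$ almost surely.

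(ii) Under (A4) we have $\|\nabla f(x_t)\|\le G$. Hence (NSC) also gives $\mathbb E\|\nabla f(x_T)\|^p\to0$ for every $p>0$.

### 3.1 Proof Sketch of Theorems 1 and 2

The bias of the update is charged to the increments $\ell_t=\log(v_t/(\theta_tv_{t-1}))$, whose expected sum is $O(1+\Lambda_T)$. A very large sample produces a bounded normalized step but a large $\ell_t$, and this gives the factor $\kappa_t$. The estimate fails only when a partial derivative is large while its accumulator is small. By smoothness, that derivative has then been large for many steps, so a small accumulator is unlikely.

Under (NSC) the total bias is finite. Consequently, a late period of large gradients has a small sum of learning rates. Condition 3 ensures that no coordinate travels far in such a period, so the gradient cannot change much during it.

### 3.2 Convergence Rate of Generic Adam

**Corollary 4.** *Let $d\ge2$, $\alpha_t\asymp t^{-s}$ and $1-\theta_t\asymp t^{-r}$ with $0\le r\le2s$, and assume (R1)–(R2). The last iterate converges in the sense of Theorem 2 if and only if*
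$$1<r\le 2s\le2\qquad\text{or}\qquad 0<r<1=s .$$
*If $0<r<2s<2$ and (A1)–(A4) hold, then $\mathbb E\|\nabla f(x_\tau)\|$ has the following bounds.*

| Range | From (1) | From Theorem 1 |
|---|---|---|
| $r/2+s<1$ | $O(T^{-r/4})$ | $O(T^{-r/4}(\log T)^{-1/4})$ |
| $r/2+s=1$ | $O(T^{-(1-s)/2}(\log T)^{1/2})$ | $O(T^{-(1-s)/2}(\log T)^{1/4})$ |

*Proof.* Conditions 1 and 2 read $s\le1$ and $s+r/2>1$. We have $\sum\delta_t<\infty$ for $r>1$, $h_t\Lambda_t\asymp t^{1-s}\log t$ for $r=1$, and $h_t\Lambda_t\asymp t^{1-s}$ for $r<1$. For the table, use $\kappa_t\asymp(\log t)^{-1/2}$. ∎

The first region is the one treated by Jin et al. (2024) for their version of Adam. The second region, and the failure everywhere else, are new. When $r=2s$, Theorem 1 gives the same order as (1).

### 3.3 Insights for Divergence

**Slow climbing.** If $h_t$ is bounded and condition 2 fails, skewed noise can push a coordinate along a gentle slope of infinite total height. The logarithm is essential here. For $\alpha_t=1/t$ and $\delta_t\asymp(\log t)^{-2}(\log\log t)^{-b}$, convergence holds exactly when $b>1$. The error series in (1) is finite only when $b>2$.

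**Fast coordinates.** If condition 3 fails, one coordinate can let its accumulator decay and then move quickly. It crosses a region where another partial derivative is large before that second coordinate can respond. For $0<r\le s<1$ this happens with exact gradients, so even $\mathbb E\|\nabla f(x_T)\|\not\to0$. The case $r=s=3/4$ shows that the condition of He et al. (2023) does not carry over to Generic Adam.

## 4. Conclusions

We sharpened the bound of Chen et al. (2022) and determined which schedules satisfying (R1)–(R4) guarantee almost sure last-iterate convergence. The counterexamples for conditions 2 and 3 use two dimensions, unbounded iterates and the absence of a constant in the denominator. We do not settle necessity in dimension one, the exact condition for convergence in mean, or schedules violating (R4).

## Appendix A. Key Lemmas

**Notation.** Constants $C,c>0$ may change from line to line. In this appendix they depend only on $d$, $L$, $\epsilon$ and the schedule, and not on $G$.

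For an almost non-increasing sequence $c_t$, the sequence $\bar c_t=\sup_{i\ge t}c_i$ is non-increasing and comparable to $c_t$. By (R2) and (R3), $\alpha_t$ is almost non-increasing. We write $\alpha(I)=\sum_{t\in I}\alpha_t$. Coordinate-wise, put
$$\psi_t=\frac{\sqrt{\delta_t}\,g_t}{\sqrt{v_t}},\quad M_t=\frac{\sqrt{\delta_t}\,m_t}{\sqrt{v_t}},\quad N_t=\frac{\beta_t\sqrt{\delta_t}\,m_{t-1}}{\sqrt{\theta_tv_{t-1}}},\quad \ell_t=\log\frac{v_t}{\theta_tv_{t-1}} .$$
Then $\psi_t^2=1-e^{-\ell_t}\le\min\{1,\ell_t\}$.

**Lemma 5.** *There is $\lambda\in(0,1)$ such that, in each coordinate and for any inputs $g_t$,*
$$|M_t|+|N_t|\le C\sum_{i\le t}\lambda^{t-i}|\psi_i|\le C,$$
*and*
$$x_{t+1}-x_t=-\chi_tM_t=-\sum_{i\le t}\pi_{t,i}\chi_i\psi_i,\qquad 0\le\pi_{t,i}\le C\lambda^{t-i},\quad\pi_{t,t}\ge1-\beta.\tag{2}$$

*Proof.* By (R1) and (R2), $\prod_{j=i+1}^t(\beta_j/\sqrt{\theta_j})\le C\lambda^{t-i}$ for some $\lambda<1$. Expand $m_t=\sum_i(1-\beta_i)(\prod_{j=i+1}^t\beta_j)g_i$. For $i<t$, use
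$$v_t\ge\theta_tv_{t-1}\ge\Big(\prod_{j=i+1}^t\theta_j\Big)v_i,\qquad\delta_t\le\delta_i,\qquad\alpha_t\le C\alpha_i.\qquad∎$$

For the rest of this appendix, assume (A1)–(A3). Let $\nu\le\infty$ be a random time such that $\{t<\nu\}$ is known before iteration $t$, and such that $\mathbb E_t\|g_t\|^2\le G^2$ on this event.

**Lemma 6.** *For deterministic non-increasing $c_t\ge0$, each coordinate satisfies*
$$\mathbb E\sum_{t\le T,\,t<\nu}c_t\ell_t\le c_1\log(1+G^2/\epsilon)+\theta_1^{-1}\sum_{t\le T}c_t\delta_t .$$

*Proof.* Telescoping gives
$$\sum_{t\le T}\ell_t\le\log(v_T/\epsilon)+\Lambda_T/\theta_1.\tag{3}$$
Apply this to the inputs $g_t1_{t<\nu}$, for which $\mathbb Ev_T\le\epsilon+G^2$. Jensen's inequality proves the case $c_t\equiv1$. Summation by parts proves the general case. ∎

Lemmas 5 and 6 are variants of estimates of Chen et al. (2022). The improvement comes from the next two lemmas.

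Let $W_t$ be the largest $W\in\{2,4,8,\dots\}$ with $\max\{\delta_t,\bar\chi_t\}\le W^{-12}$, and let $W_t=2$ if there is none. Put $k_t=[\log(1+W_t^2)]^{-1/2}$. Then $W_t$ is non-decreasing, and
$$1/W_t\le k_t\le C\kappa_t,\qquad\chi_t\le Ck_t.\tag{4}$$
Fix a coordinate, and let $F_t$ be the corresponding partial derivative of $f$ at $x_t$. Define
$$\hat v_t=\theta_tv_{t-1}+\delta_tG^2,\qquad U_t=\mathbb E_t\psi_t^2,$$
$$\mathcal B_t=\{t<\nu,\ |F_t|>G/W_t^2,\ \theta_tv_{t-1}<\delta_tG^2W_t^4\}.$$
On $\{t<\nu\}$ we have $|F_t|\le G$, and Cauchy–Schwarz gives
$$\delta_tF_t^2\le\big(\mathbb E_t[|\psi_t|\sqrt{v_t}]\big)^2\le U_t\hat v_t.\tag{5}$$

**Lemma 7.** *On $\{t<\nu\}$, both*
$$\frac{\sqrt{\delta_t}F_t^2}{2\sqrt{\hat v_t}}-F_t\,\mathbb E_t\psi_t\qquad\text{and}\qquad|F_tN_t|U_t$$
*are at most $CG\,[\,k_t(\mathbb E_t\ell_t+N_t^2)+1_{\mathcal B_t}]$.*

*Proof.* Drop the index $t$, so that $\mathbb E$ means $\mathbb E_t$. Put $\tilde v=\theta_tv_{t-1}\le\hat v$ and $w=\sqrt\delta\,g/\sqrt{\tilde v}$. Then $\psi=w/\sqrt{1+w^2}$, $\ell=\log(1+w^2)$ and
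$$|w-\psi|\le|w|\psi^2\le w^2/2 .$$

*Case 1: $|F|\le G/W^2$.* Here $|FN|U\le CGk\,\mathbb E\ell$ by Lemma 5 and (4).

If $|F|\le2Gk\sqrt{\mathbb E\ell}$, then $|F\,\mathbb E\psi|$ and, by (5), $\sqrt\delta F^2/\sqrt{\hat v}$ are both at most $|F|\sqrt U\le2Gk\,\mathbb E\ell$.

Otherwise, Markov's inequality gives $\mathbb P(|w|>W)\le k^2\mathbb E\ell$, so
$$\mathbb E[|g|1_{|w|>W}]\le Gk\sqrt{\mathbb E\ell}\le|F|/2 .$$
Since $W\ge2$, we also have $|\psi-w1_{|w|\le W}|\le W\psi^2$. Therefore
$$F\,\mathbb E\psi\ge\frac{\sqrt\delta F^2}{2\sqrt{\tilde v}}-|F|WU\ge\frac{\sqrt\delta F^2}{2\sqrt{\hat v}}-Gk\,\mathbb E\ell .$$

*Case 2: $|F|>G/W^2$ and $\tilde v\ge\delta G^2W^4$.* Now
$$\mathbb E|w-\psi|\le\frac{\delta G^2}{2\tilde v}\le\frac{\sqrt\delta|F|}{2\sqrt{\tilde v}},$$
so the first quantity is non-positive. Moreover $U\le W^{-4}$, which gives $|FN|U\le GW^{-2}|N|\sqrt U\le Gk(N^2+\mathbb E\ell)$.

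*Case 3: $\mathcal B_t$ occurs.* Both quantities are at most $CG$, by (5) and Lemma 5. ∎

**Lemma 8.** $\displaystyle\sum_{t\le T}\chi_t\mathbb P(\mathcal B_t)\le C+C\,\mathbb E\sum_{t\le T,\,t<\nu}\chi_tk_t\ell_t.$

*Proof.* The times with $W_t=W$ form an interval, which we call level $W$. Put $n=W^9$. By (2) and (A2), there is a constant $W_0\ge4$ such that, within a level $W\ge W_0$, the gradient changes by at most $CW^{-3}\le1/(2W^2)$ over $n$ steps.

In levels $W<W_0$, (5) gives $U_t\ge1/(2W^8)$ on $\mathcal B_t$, which suffices. The first $n$ times of a level $W\ge W_0$ contribute at most $W^{-3}$, and this is summable over levels.

Let $t$ be any remaining time, and put $a=t-n$. Since $\prod_{j=a+1}^t\theta_j\ge1/2$ and $\delta_i\ge\delta_t$ for $i\le t$, the event $\mathcal B_t$ implies
$$|F_i|\ge\frac G{2W^2}\ \ (a\le i<t),\qquad\sum_{i=a}^{t-1}g_i^2<2G^2W^4,\qquad\hat v_a\le3\delta_aG^2W^4.$$
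By (5), it therefore implies $\mathcal A=\{a<\nu,\ U_a\ge1/(12W^8)\}$. This event is known before iteration $a$.

Set $\xi_i=\min\{1,g_i^2/(G^2W^4)\}$ if $i<\nu$ and $|F_i|\ge G/(2W^2)$, and set $\xi_i=1$ otherwise. In the first case, Cauchy–Schwarz gives
$$\mathbb E_i\xi_i\ge\mathbb E_i\frac{g_i^2}{G^2W^4+g_i^2}\ge\frac{F_i^2}{G^2W^4+G^2}\ge\frac1{8W^8}.$$
As $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we always have $\mathbb E_ie^{-\xi_i}\le\exp(-1/(16W^8))$. On $\mathcal B_t$ we have $\sum_{i=a}^{t-1}\xi_i<2$. Hence
$$\mathbb P(\mathcal B_t)\le e^{2-W/16}\,\mathbb P(\mathcal A)\le12W^8e^{2-W/16}\,\mathbb E[\ell_a1_{a<\nu}]\le Ck_a\mathbb E[\ell_a1_{a<\nu}].$$
Finally, $\chi_t\le C\chi_a$, and the map $t\mapsto a$ is injective. ∎

We handle momentum with an auxiliary sequence, a standard device (Yan et al., 2018; Jin et al., 2024). Define
$$b_t=\frac1{\sqrt{\delta_t}}\sum_{i\ge t}\alpha_i\prod_{j=t+1}^i\frac{\beta_j}{\sqrt{\theta_j}},\qquad z_t=x_t-b_tN_t .$$
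Then $\chi_t\le b_t\le C\chi_t$ and $z_1=x_1$, and $z_t$ is known before iteration $t$. Also put
$$V_t=\sqrt{\|v_t\|_1+G^2},\qquad D_t=\frac{\|\nabla f(x_t)\|^2}{V_{t-1}},\qquad B_T=\sum_{t\le T}\kappa_t\alpha_t\sqrt{\delta_t}.$$

**Lemma 9.** *For every $T$,*
$$\mathbb E[f(z_{(T+1)\wedge\nu})-f^*]+\frac{1-\beta}2\,\mathbb E\sum_{t\le T,\,t<\nu}\alpha_tD_t\le f(x_1)-f^*+CG\big(\log(eG)+B_T\big).$$

*Proof.* The definitions give $z_{t+1}=x_t-b_tM_t$ and $M_t=\sqrt{1-\psi_t^2}\,N_t+(1-\beta_t)\psi_t$. Expanding both $f(z_{t+1})$ and $f(z_t)$ around $x_t$, we obtain
$$f(z_{t+1})-f(z_t)\le-b_t\Big\langle\nabla f(x_t),\,(1-\beta_t)\psi_t-\Big(1-\sqrt{1-\psi_t^2}\Big)N_t\Big\rangle+\frac L2b_t^2\big(\|M_t\|^2+\|N_t\|^2\big).$$
Take $\mathbb E_t$ on $\{t<\nu\}$. Apply Lemma 7 and (4), together with $0\le1-\sqrt{1-\psi_t^2}\le\psi_t^2$ and $\sqrt{\hat v_t}\le V_{t-1}$. The result is at most
$$-\frac{1-\beta}2\alpha_tD_t+CG\chi_t\sum_{\text{coordinates}}\big[k_t\mathbb E_t(\ell_t+M_t^2+N_t^2)+1_{\mathcal B_t}\big].$$
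By Lemma 5, $M_t^2+N_t^2\le C\sum_{i\le t}\lambda^{t-i}\ell_i$. The weights $\chi_tk_t$ are almost non-increasing. Using also Lemma 8, the total expected error in each coordinate is at most
$$CG\Big(1+\mathbb E\sum_{t\le T,\,t<\nu}\chi_tk_t\ell_t\Big).$$
Lemma 6 with $c_t=\bar\chi_tk_t$ and (4) finish the proof. ∎

## Appendix B. Proof of Theorem 1

Take $\nu=\infty$. Since $\mathbb EV_{t-1}\le\sqrt{d\epsilon+2G^2}$, Cauchy–Schwarz gives $(\mathbb E\|\nabla f(x_t)\|)^2\le CG\,\mathbb ED_t$. As $\alpha_T\le C\alpha_t$ for $t\le T$,
$$\big(\mathbb E\|\nabla f(x_\tau)\|\big)^2\le\frac1T\sum_{t\le T}\big(\mathbb E\|\nabla f(x_t)\|\big)^2\le\frac{CG}{T\alpha_T}\,\mathbb E\sum_{t\le T}\alpha_tD_t .$$
Now apply Lemma 9. ∎

## Appendix C. Proof of Theorem 2: Sufficiency

The implication (a)⇒(b) is immediate. We prove (c)⇒(a).

**Step 1: $B_\infty<\infty$.** If $\sum\delta_t<\infty$, this follows from $\alpha_t\sqrt{\delta_t}=\chi_t\delta_t$. Otherwise $h_t\le C/\Lambda_t$, so $\chi_t\le C\sqrt{\delta_t}$ and $\kappa_t\le C/\sqrt{\log(e/\delta_t)}$. Condition 2 then applies.

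**Step 2: localization.** Let $\nu$ be the first time at which $f(z_t)-f^*>R$. We have $\|x_t-z_t\|\le C$ and $\|\nabla f\|^2\le2L(f-f^*)$. Hence $f(x_t)-f^*\le2R+C$ for $t<\nu$.

By (A4′), Lemma 9 applies with a constant $G_R=O(\sqrt R)$ in place of $G$. It gives $\mathbb P(\nu<\infty)=O(\log R/\sqrt R)$ as $R\to\infty$. It is therefore enough to fix $R$ and prove convergence on $\{\nu=\infty\}$. There, almost surely,
$$\sum_t\alpha_tD_t<\infty.\tag{6}$$
From now on we write $G$ for $G_R$ and replace $g_t$ by $g_t1_{t<\nu}$. This changes nothing on $\{\nu=\infty\}$.

**Step 3: interval estimates.** We claim that almost surely there is a finite $K$ such that, for integer intervals $I=[a,b]$,
$$\sum_{t\in I}\alpha_tV_{t-1}\le K(1+\alpha(I)),\tag{7}$$
$$\sum_{t\in I}\|x_{t+1}-x_t\|\to0\quad\text{as }a\to\infty\text{ and }\alpha(I)\to0.\tag{8}$$
By (2), for (8) it suffices to show that $\chi_t\|\psi_t\|\to0$ and $\sum_{t\in I}\chi_t\|\psi_t\|\to0$.

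*Suppose $\sum\delta_t<\infty$.* Then $v_t\ge\epsilon\prod_{i\ge1}\theta_i>0$, so $\chi_t\|\psi_t\|\le C\alpha_t\|g_t\|$. Also $\sum\delta_t\|g_t\|^2<\infty$ almost surely. Thus $V_t$ is bounded, which proves (7).

Since $\alpha_t^2\le C\delta_t$, the martingale series $\sum\alpha_t(\|g_t\|-\mathbb E_t\|g_t\|)$ converges. Hence $\sum_{t\in I}\alpha_t\|g_t\|\le G\alpha(I)+o(1)$ as $a\to\infty$, uniformly in $b$. As $\alpha_t\to0$, this proves (8).

*Suppose $\sum\delta_t=\infty$.* By condition 3 and (R4), $h_t$ is almost non-increasing and $\bar h_t\le C/\Lambda_t$. Since $\sum\delta_t/\Lambda_t^2<\infty$, we have $\sum\delta_t\|g_t\|^2/\Lambda_t^2<\infty$ almost surely. Kronecker's lemma then gives $V_t=o(\Lambda_t)$.

By concavity of the square root and $V_{t-1}\ge G$,
$$\mathbb E_tV_t\le V_{t-1}+\delta_t\frac{2G^2-V_{t-1}^2}{2V_{t-1}}\le V_{t-1}+\delta_tG-\frac{\delta_t}2V_{t-1}.$$
Moreover, $V_t$ differs from the predictable quantity $\sqrt{\theta_t\|v_{t-1}\|_1+G^2}$ by at most $\sqrt{\delta_t}\|g_t\|$. Its conditional variance is therefore at most $\delta_tG^2$, and $\sum\bar h_t(V_t-\mathbb E_tV_t)$ converges. Multiplying the last display by $\bar h_t$ and summing by parts gives
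$$\frac12\sum_{t\in I}\alpha_tV_{t-1}\le CG\,\alpha(I)+\bar h_aV_{a-1}+\sum_{t\in I}\bar h_t(V_t-\mathbb E_tV_t).$$
This proves (7).

Next, (3) and $V_t=o(\Lambda_t)$ give $\sum_{t\le T}\|\psi_t\|^2\le K'\Lambda_T$ for all $T$, with a finite random $K'$. Summation by parts yields
$$\sum_{t\in I}\bar h_t\|\psi_t\|^2\le K'\Big(\bar h_a\Lambda_a+\sum_{t\in I}\bar h_t\delta_t\Big)\le CK'(1+\alpha(I)).$$
Since $\chi_t^2=\alpha_th_t$, Cauchy–Schwarz gives
$$\Big(\sum_{t\in I}\chi_t\|\psi_t\|\Big)^2\le CK'\alpha(I)(1+\alpha(I)).$$
Also $\chi_t\to0$, so (8) follows.

**Step 4: excursions.** We finish with the excursion argument of Bertsekas and Tsitsiklis (2000). By Cauchy–Schwarz and (7),
$$\alpha(I)^2\min_{t\in I}\|\nabla f(x_t)\|^2\le K(1+\alpha(I))\sum_{t\ge a}\alpha_tD_t.\tag{9}$$
Together with (6) and condition 1, this gives $\liminf\|\nabla f(x_t)\|=0$ and the rate in Remark 3.

Suppose that $\limsup\|\nabla f(x_t)\|>2\eta>0$. Then there are arbitrarily late intervals $I=[a,b]$ on which $\|\nabla f(x_t)\|\ge\eta$, with $\|\nabla f(x_a)\|>2\eta$ and $\|\nabla f(x_{b+1})\|<\eta$. Along these intervals, (6) and (9) force $\alpha(I)\to0$. By (8), $\eta\le L\|x_{b+1}-x_a\|\to0$, a contradiction. ∎

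## Appendix D. Proof of Theorem 2: Necessity

We work in $\mathbb R^2$ and write $(x_t,y_t)$ for the iterate. Further coordinates receive zero gradients. Superscripts $x$ and $y$ indicate the coordinate. A *counterexample* is a problem satisfying (A1)–(A4) for which, with probability at least $1/2$, $\|\nabla f(x_t,y_t)\|\ge1/2$ infinitely often.

### D.1 Slow climbing

**Proposition 10.** *If $h_t$ is bounded and condition 2 fails, there is a counterexample.*

*Proof.* For $n\ge1$, let $E_n=\{t:2^{-n}<\delta_t\le2^{1-n}\}$. This is an interval, possibly empty or infinite. There is a constant $H$ with $\alpha_t\le H2^{-n}$ on $E_n$. For a small $c_0\in(0,1)$, put
$$\gamma_n^2=c_02^{-n}/n,\qquad w_n=\big\lceil2^n\log\big((9+\epsilon)\gamma_n^{-4}\big)\big\rceil .$$
Then $w_n\gamma_n^2\le Cc_0\log(e/c_0)$, and $\sum_n\gamma_n\alpha(E_n)=\infty$ because condition 2 fails. Write $\gamma(t)=\gamma_n$ for $t\in E_n$. Let $J_t$ be independent Bernoulli variables with means $\gamma(t)^2$.

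*A lower bound on the position.* Put
$$a_n(T)=\alpha(E_n\cap[1,T)),\qquad Z_n(T)=\sum_{t\in E_n,\,t<T}\alpha_tJ_t .$$
Since $e^u\le1+2u$ on $[0,1]$, the process $\exp[2^n(Z_n-2\gamma_n^2a_n)/H]$ is a supermartingale in $T$. By the maximal inequality, there is an event $\Omega$ of probability at least $1-\sum_ne^{-2n}>1/2$ on which
$$Z_n(T)\le2\gamma_n^2a_n(T)+2Hn2^{-n}\quad\text{for all }n,T.\tag{10}$$

Work on $\Omega$, with $x_1=0$. Suppose that, for all $t<T$, the first coordinate receives $-\gamma(t)$ when $J_t=0$, and an input of modulus at most $3/\gamma(t)$ when $J_t=1$.

Call $t\in E_n$ *clean* if the $w_n$ times ending at $t$ all lie in $E_n$ and have $J=0$. At a clean time,
$$v_t^x\le\gamma_n^2+e^{-w_n2^{-n}}(9+\epsilon)\gamma_n^{-2}\le2\gamma_n^2,$$
so $\chi_t\psi_t^x\le-\alpha_t/\sqrt2$. If $c_0$ is small, (10) shows that the other times of $E_n\cap[1,T)$ have $\alpha$-sum at most
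$$w_nH2^{-n}+Cw_nZ_n\le a_n/2+C_1n^2 .$$
Here $C_1$, and $C_2$ below, may depend on $c_0$.

By (2), $x_T$ is a combination of the terms $-\chi_t\psi^x_t$, $t<T$, with weights in $[1-\beta,C]$. Terms with $J_t=0$ are positive. Terms with $J_t=1$ and $t\in E_n$ have modulus at most $2^{n/2}\alpha_t$.

Put $P_n(T)=[a_n(T)/2-C_1n^2]_+$ and $2c=(1-\beta)/\sqrt2$. The times in $E_n$ contribute to $x_T$ at least
$$2cP_n-C2^{n/2}Z_n\ge cP_n-C_2n^22^{-n/2}.$$
The inequality uses (10), $a_n\le2P_n+2C_1n^2$, and the smallness of $c_0$. Therefore
$$x_T\ge X_T:=c\sum_nP_n(T)-C_2\sum_nn^22^{-n/2}.\tag{11}$$
The sequence $X_T$ is deterministic and non-decreasing. Since $\sum\gamma_nn^2<\infty$, it satisfies $\sum_t\gamma(t)(X_{t+1}-X_t)=\infty$. In particular, $X_T\to\infty$.

*The problem.* Let $\phi=\gamma(t)$ on $[X_t,X_{t+1})$ and $\phi=\gamma(1)$ on $(-\infty,X_1)$. This function is non-increasing, and $\int_0^\infty\phi=\infty$. For a large constant $R$, let $S$ satisfy $S'(x)=\frac1{2R}\int_x^{x+1}\phi$. Define
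$$f(x,y)=R\,\Psi(S(x),y/R),\qquad\Psi(s,u)=-\tfrac12\sin2u-2\cos s\sin u .$$
Then $f$ is bounded, its gradient is bounded and Lipschitz, and $|\partial_xf|\le\phi(x)$.

Use the exact derivative in $y$. In $x$, use
$$g_t^x=-\gamma(t)+J_t\,\frac{\partial_xf+\gamma(t)}{\gamma(t)^2}\qquad\text{if }|\partial_xf|\le\gamma(t),$$
and the exact derivative otherwise. This oracle is unbiased, and $\mathbb E_t(g_t^x)^2\le10$.

The inequality $x_t\ge X_t$ implies $|\partial_xf|\le\gamma(t)$. By induction, (11) therefore holds on $\Omega$ for every $T$. Thus $S(x_t)\to\infty$.

*The gradient.* We have
$$\partial_yf=\partial_u\Psi=1-2\cos u\,(\cos u+\cos s).$$
Consider a continuous path in the $(s,u)$-plane along which $s$ increases by $2\pi$. Either $\cos u$ vanishes on it, or $\cos u$ keeps one sign while $\cos s$ takes both values $\pm1$. In both cases $\partial_u\Psi\ge1$ at some point of the path.

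Apply this to the polygon through the points $(S(x_t),y_t/R)$. By Lemma 5, its edges have length at most $C/R$, with $C$ independent of $f$. For large $R$, it follows that $\partial_yf\ge1/2$ at infinitely many iterates. ∎

### D.2 A fast coordinate without noise

We prescribe the trajectory first and interpolate a function afterwards, as in the examples of Cartis et al. (2010). We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4).

*Let $E\subset\mathbb R^2$ be closed. Let $\varphi:E\to\mathbb R$ and $\Gamma:E\to\mathbb R^2$ be bounded, and suppose that for all $u,w\in E$,*
$$\|\Gamma(u)-\Gamma(w)\|\le C\|u-w\|,\qquad|\varphi(u)-\varphi(w)-\langle\Gamma(w),u-w\rangle|\le C\|u-w\|^2.$$
*Then some bounded $f$ with bounded Lipschitz gradient satisfies $f=\varphi$ and $\nabla f=\Gamma$ on $E$.*

**Proposition 11.** *Suppose that $\sum\alpha_t=\infty$, $\delta_t\to0$, $h_t$ is almost non-increasing, and $h_t\Lambda_t$ is unbounded. Then there is a counterexample with exact gradients.*

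*Proof.* We feed the algorithm the inputs $g_t=-(p_t,q_t)$ with $p_t\ge0$ and $q_t>0$. Both coordinates are then non-decreasing. Start from $q_1=\sqrt\epsilon$ and use steps of two kinds:
$$\text{decay: }q_{t+1}=q_t-\min\{\delta_tq_t/4,\alpha_t\},\qquad\text{growth: }q_{t+1}=(1+Q^2\delta_t)q_t\quad(Q\ge1).$$
Put $\rho_t=v^y_{t-1}/q_t^2$, so that $\rho_1=1$. The two kinds of step give, respectively,
$$\rho_{t+1}\le\frac{\theta_t\rho_t+\delta_t}{1-\delta_t/2},\qquad\rho_{t+1}-Q^{-2}\le\frac{\rho_t-Q^{-2}}{1+Q^2\delta_t}.\tag{12}$$
Hence $\rho_t\le2$ and $v_t^y\le2q_t^2$ at all times. By (2), $y_{t+1}-y_t\ge c\alpha_t$.

*Stage $n$.* Set $Q=4^n$, and choose $T$ with $h_T\Lambda_T$ sufficiently large in terms of $n$ and the earlier stages. Then $\Lambda_T$ is large and $1/h_T=o(\Lambda_T)$. Also $h_t\ge ch_T$ for $t\le T$.

Use decay steps while $\Lambda_t\le\Lambda_T/2$. Consider those with $\Lambda_t>\Lambda_T/4$. The ones that subtract $\alpha_t$ have bounded $\alpha$-sum, because $q$ is positive and starts the stage at a value at most $\max\{\sqrt\epsilon,1\}$. Their $\delta$-sum is thus at most $C/h_T=o(\Lambda_T)$. The others multiply $q$ by $1-\delta_t/4$. So the decay phase ends with $q\le Ce^{-\Lambda_T/20}$. For large $T$, from then on $\delta_t\le Q^{-2}$ and $\alpha_t\le Q^{-1}$.

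Next use growth steps until their $\delta$-sum reaches $1$. Continue them on the shortest following interval $I=[a,b]$ with $\alpha(I)\ge2/Q$, and end the stage there. Note that $\alpha(I)\le3/Q$.

The growth steps up to time $T$ have $\delta$-sum at most $2+C/h_T=o(\Lambda_T)$. They therefore finish before $T$. Throughout the growth phase, including its end,
$$q_t\le e^{-\Lambda_T/30}\le\min\{2^{-n},h_t/Q^2\}.$$
Thus $|q_{t+1}-q_t|\le\alpha_t$ for steps of either kind.

On $I$, (12) gives $\rho_t\le3/Q^2$. Hence $v_t^y\le4q_t^2/Q^2$ and $y_{t+1}-y_t\ge cQ\alpha_t$. Set
$$p_t=\big[1-|Q\,\alpha([a,t))-1|\big]_+\quad(t\in I),$$
and set $p_t=0$ at the other times of the stage. Then $\max_Ip_t\ge1/2$. Moreover, for all $t$,
$$\|g_{t+1}-g_t\|\le C(y_{t+1}-y_t).\tag{13}$$

*The total decrease is finite.* Let $\Delta_t$ denote the step. Expand $m_t$ as in Lemma 5 and use $2g_tg_i\le g_t^2+g_i^2$ in each coordinate. This gives
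$$\sum_t|\langle g_t,\Delta_t\rangle|\le C\sum_t\alpha_t\Big(\frac{p_t^2}{\sqrt{v_t^x}}+\frac{q_t^2}{\sqrt{v_t^y}}\Big).\tag{14}$$
Every scalar accumulator satisfies
$$\frac{\delta_tg_t^2}{\sqrt{v_t}}\le2\big(\sqrt{v_t}-\sqrt{v_{t-1}}\big)+2\delta_t\sqrt{v_{t-1}}.\tag{15}$$

Multiply (15) by $\bar h_t$ and sum by parts. The $q$-part of (14) is then at most $C+C\sum\alpha_tq_t$. Since $h_t$ and $q_t$ are bounded, $\alpha_tq_t\le C|q_{t+1}-q_t|$. The total variation of $q$ is at most $q_1+2\sum_n2^{-n}$, so this part is finite.

For the $p$-part on $I$, put $\sigma_t=\sum_{i=a}^t\delta_i$. Apply (15) to the accumulator restarted from zero at time $a$, reading $0/0$ as $0$. That accumulator is at most $\min\{v_t^x,1,\sigma_t\}$. Hence
$$\sum_{i=a}^t\frac{\delta_ip_i^2}{\sqrt{v_i^x}}\le2\sqrt{\sigma_t}+2\sigma_t\le Q^{-1/2}+3Q^{1/2}\sigma_t .$$
Summing by parts against $\bar h_t$, we find that $I$ contributes at most $CQ^{-1/2}+CQ^{1/2}\alpha(I)\le C2^{-n}$. So (14) is finite.

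*Interpolation.* The iterates form a closed set because $y_t\to\infty$. At the $t$-th iterate, prescribe the gradient $g_t$ and the value $\sum_{i<t}\langle g_i,\Delta_i\rangle$. These data are bounded.

Both coordinates are monotone, so the path between two iterates has length at most $\sqrt2$ times their distance. Together with (13), this verifies both Whitney conditions. Adam on the extension $f$ follows the prescribed trajectory, and $|\partial_xf|\ge1/2$ at some iterate of every stage. ∎

### D.3 A fast coordinate with bounded noise

**Proposition 12.** *If $\sum\delta_t=\infty$ and $h_t\to\infty$, there is a counterexample.*

*Proof.* Here $\sum\alpha_t=\infty$. Also $\delta_t=\alpha_t/h_t\to0$, and hence $\alpha_t\to0$ by (R3).

By (2), we can fix $R\ge2$ larger than every step, and larger than the total displacement from any time onward that is due to earlier gradients.

Divide $y\ge0$ into cells of length $8R$. Cell $n$ consists of a waiting zone, a ramp, a bump and a second ramp, of lengths $3R,R,3R,R$. Put $\mu_n=2^{-n}$ and $\varrho_n=c_1\mu_n^2$, with a small constant $c_1$. We shall choose $\omega_n\in(0,\varrho_n]$ inductively. Define two functions of $y$:

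- The continuous function $q$ equals $\omega_n$ on waiting zone $n$ and $\mu_n$ on bump $n$. It is linear on the ramps and equals $\omega_1$ for $y<0$.
- The smooth function $p$ takes values in $[0,1]$ and has the same shape on every bump. It vanishes off the bumps, equals $1$ on their middle thirds, and satisfies $|p'|\le1$.

Set
$$f(x,y)=\log\cosh x+p(y)\sin x-\int_0^yq .$$
Since $\int_0^\infty q<\infty$, assumptions (A1) and (A2) hold. Both partial derivatives lie in $[-2,2]$. Start at the origin, use the exact derivative in $y$, and let $g_t^x\in\{-2,2\}$ have mean $\partial_xf$. Then $v_t^x$ is deterministic and bounded above and away from zero. In particular, $|x_{t+1}-x_t|\le C\alpha_t$.

*The first coordinate off the bumps.* Put
$$e_t=\sum_{i\ge t}\frac{\alpha_i}{\sqrt{v_i^x}}\prod_{j=t+1}^i\beta_j\asymp\alpha_t,\qquad\zeta_t=x_t-e_t\beta_tm^x_{t-1}.$$
Then $|\zeta_t-x_t|\le C\alpha_t$ and $\zeta_{t+1}=\zeta_t-e_t(1-\beta_t)g_t^x$. Off the bumps, $\mathbb E_tg_t^x=\tanh x_t$. Since $\sinh\zeta\tanh\zeta\ge\cosh\zeta-1$, Taylor's formula shows that $\Phi_t=\cosh\zeta_t-1$ satisfies there
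$$\mathbb E_t\Phi_{t+1}\le(1-c\alpha_t+C\alpha_t^2)\Phi_t+C\alpha_t^2.\tag{16}$$

*The induction.* Let $\tau_n$ be the first time at which $y_t$ lies beyond bump $n$, and let $\tau_0=1$. Let $\Omega_0$ be the sure event. We construct decreasing events $\Omega_n$, known before iteration $\tau_n$, with $\mathbb P(\Omega_{n-1}\setminus\Omega_n)\le2^{-n-1}$. On $\Omega_n$ the following will hold:

- $\tau_n$ has a deterministic bound;
- $\partial_yf<0$ at all iterates before $\tau_n$;
- $\partial_xf\ge1/2$ at some iterate in bump $n$.

The run up to $\tau_{n-1}$ does not depend on $\omega_n$. Work on $\Omega_{n-1}$, and let $\sigma$ be the time at which $y_t$ reaches bump $n$. From $\tau_{n-1}$ until $\sigma$, we have $\partial_yf=-q(y)$. So $y_t$ increases, and $\sigma$ is determined by the history before $\tau_{n-1}$.

Let $\mathcal U$ be the interval around waiting zone $n$ on which $q\le\varrho_n$. Between $\tau_{n-1}$ and the entrance to $\mathcal U$, the steps of $y_t$ are at least $c\varrho_n\alpha_t$. Hence $\mathcal U$ is entered by a deterministic time that does not depend on $\omega_n$.

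Take a much later deterministic time $T$. For sufficiently small $\omega_n$, the iterate $y_T$ has not passed the waiting zone. Indeed, it enters at depth less than $R$, and earlier gradients carry it less than $R$ further. The gradients inside the zone contribute at most
$$C\omega_n\sum_{t\le T}\alpha_t\Big(\epsilon\prod_{i\le t}\theta_i\Big)^{-1/2}<R .$$
All estimates below are uniform over such $\omega_n$. We may therefore choose $T$ first and $\omega_n$ afterwards.

Condition on the history before $\tau_{n-1}$. The value $\Phi_{\tau_{n-1}}$ has a deterministic bound, and $\sigma>T$ is now a fixed time. Since $\alpha_t\to0$ and $\sum\alpha_t=\infty$, (16) shows that the conditional mean of $\Phi_\sigma$ tends to zero uniformly as $T\to\infty$. For large $T$, the event
$$\Omega_n=\Omega_{n-1}\cap\{|x_\sigma|\le\mu_n/4\}$$
therefore has the required probability.

Let $\sigma'\in(T,\sigma]$ be the exit time from $\mathcal U$. Because $\sum\delta_t=\infty$, we have $v^y_{\sigma'-1}\le2\varrho_n^2$ for large $T$. Because $h_t\to\infty$, for large $T$ we also have
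$$v_t^y\le4\varrho_n^2\quad\text{as long as}\quad\alpha([\sigma',t])\le\frac{10R}{1-\beta}.$$
During this period, while all derivatives in $y$ remain negative, (2) gives
$$y_{t+1}-y_t\ge(1-\beta)\alpha_t\frac{|\partial_yf|}{2\varrho_n}.$$
The rest of the ramp is thus crossed with $\alpha$-sum at most $2R/(1-\beta)+o(1)$, where $o(1)$ refers to $T\to\infty$.

In the bump, $\partial_yf\le-\mu_n/2$ as long as $|x_t|\le\mu_n/2$. Under that bound, the bump is crossed with $\alpha$-sum at most $12Rc_1\mu_n/(1-\beta)+o(1)$. For small $c_1$ and large $T$, this lies within the period above, and $x_t$ moves by less than $\mu_n/4$ during it.

On $\Omega_n$, the bound $|x_t|\le\mu_n/2$ therefore persists until the bump is crossed. Some iterate falls in its middle third, where $\partial_xf=\tanh x_t+\cos x_t\ge1/2$. Finally, every step of $y_t$ from $\tau_{n-1}$ to $\tau_n$ is at least $c\omega_n\alpha_t$, so $\tau_n$ has a deterministic bound.

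This completes the induction, and $\mathbb P(\bigcap_n\Omega_n)\ge1/2$. ∎

### D.4 Proof of (b)⇒(c)

Assume (b). Suppose first that $\sum\alpha_t<\infty$. Take $f=\log\cosh x$ and an unbiased oracle with values $\pm1$. The total travel is at most $C\sum\alpha_t$, so a sufficiently distant initial point contradicts (b). Hence condition 1 holds.

If $\sum\delta_t<\infty$, then condition 3 holds, and condition 2 follows from (R3).

Now let $\sum\delta_t=\infty$. By Proposition 12 and (R4), $h_t$ is almost non-increasing, and hence bounded. Proposition 10 gives condition 2. Conditions 1 and 2 together force $\delta_t\to0$. Proposition 11 then shows that $h_t\Lambda_t$ is bounded, which is condition 3. ∎

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 2000.
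- C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010.
- C. Chen, L. Shen, F. Zou and W. Liu. Towards practical Adam: Non-convexity, convergence theory, and mini-batch acceleration. *JMLR*, 2022. arXiv:2101.05471.
- A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- M. He, Y. Liang, J. Liu and D. Xu. Convergence of Adam for non-convex objectives: Relaxed hyperparameters and non-ergodic case. arXiv:2307.11782, 2023.
- R. Jin, X. Li, Y. Yu and B. Wang. A comprehensive framework for analyzing the convergence of Adam: Bridging the gap with SGD. arXiv:2410.04458, 2024.
- R. Jin, H. Zhou, X. Bai and Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at p = 6/5. arXiv:2612.33258, 2026.
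- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- B. Wang, J. Fu, H. Zhang, N. Zheng and W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. *NeurIPS*, 2023.
- Y. Yan, T. Yang, Z. Li, Q. Lin and Y. Yang. A unified analysis of stochastic momentum methods for deep learning. *IJCAI*, 2018.
- F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.
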